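# Upper Convergence for Perturbed Vector Quasi-Variational Inequalities via Uniform Boundedness

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short proof is given of the theorem of Lignola, Morgan and Scalzo on upper convergence of solutions to weak Vector Quasi-Variational Inequalities with W-pseudomonotone, pointwise converging operators. A direct use of the Banach-Steinhaus theorem replaces their lemma on interiors of converging convex sets and removes their interiority assumption on the perturbed constraints. The conclusion for all weak limits of solutions is proved when the values of the limit operator are compact linear maps, which is automatic if either space is finite dimensional. A counterexample shows that without some such restriction, which the original proof uses tacitly, the published statement is false.

**Key words:** *Vector Quasi-Variational Inequalities, Painlevé-Kuratowski upper convergence, pseudomonotone operators, uniform boundedness*

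**Mathematics Subject Classification:** *47J20, 49J40, 49J53*

## 1 Introduction

Lignola, Morgan and Scalzo [7] studied whether weak limits of solutions to perturbed Vector Quasi-Variational Inequalities solve the limit problem, continuing the scalar theory of [6]. Related stability results appear in [4], for set-valued weak Vector Variational Inequalities, and in [1], for Quasi-Variational Inequalities. Our subject is the main result of [7], Theorem 3.1, where the operators are W-pseudomonotone and converge pointwise. We know of no later proof of it.

The difficulty is that the operators converge only at fixed points, while the constraints move. The proof in [7] looks for a fixed test point that is feasible for all late perturbed problems. It quotes a Minty-type lemma, pushes the test point into the interior of the limit constraint set, and then quotes a lemma on interiors of converging convex sets ([5], Lemma 3.1), which has separate finite and infinite dimensional cases.

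We show that *the test points need not be feasible*. Testing in every direction around one point gives a pointwise bounded sequence of linear functionals, and the Banach-Steinhaus theorem ends the proof. There is no auxiliary lemma and no distinction of cases, and no interior point of the perturbed constraints is needed.

The statement in [7] requires a correction. It allows arbitrary reflexive spaces, and in that generality it is false (Example 3.1), because its proof assumes that the values of the limit operator carry weakly convergent sequences to strongly convergent ones. We state this assumption explicitly, and only along the sequence of solutions considered. We also read hemicontinuity in the sense used in that proof. Neither point is a restriction when the ordered space is finite dimensional.

Several ingredients are borrowed. The step along a segment is Minty's [8], the use of pseudomonotonicity at a fixed test point is that of [7], and scalarization by separation is standard. The use of uniform boundedness is modelled on the classical theory of local boundedness of monotone operators ([10], [2]; see [9] for sequences of operators). Our contribution is its use in place of the interior lemma.

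## 2 Settings and Preliminaries

Let $U$ and $V\neq\{0\}$ be reflexive real Banach spaces, and let $K\subseteq U$ be nonempty, closed and convex. The space $V$ is ordered by a pointed, closed, convex cone $\mathcal C$ with nonempty interior. Thus $\operatorname{int}\mathcal C$ is convex and does not contain $0$. Convexity is implicit in [7], where $\mathcal C$ induces order relations. The arrows $\to$ and $\rightharpoonup$ denote norm and weak convergence, and $\langle T,x\rangle$ is the value of $T\in\mathcal L(U,V)$ at $x$.

Consider operators $A,A_n:K\to\mathcal L(U,V)$ and maps $S,S_n:K\to2^K$ with nonempty, closed, convex values. We denote by $WQ$ the solution set of

$$(WVQ):\qquad \text{find } u\in S(u)\ \text{ such that }\ \langle Au,u-v\rangle\notin\operatorname{int}\mathcal C\quad\forall\,v\in S(u),$$

and by $WQ_n$ the solution set of the same problem with data $A_n,S_n$. The set $w\text{-}\operatorname{Limsup}WQ_n$ consists of the weak limits of sequences $u_k\in WQ_{n_k}$, where $n_1<n_2<\cdots$. The set $s\text{-}\operatorname{Limsup}WQ_n$ consists of their strong limits.

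The sequence $(S_n)_n$ is:

- *$(w,w)$-upper converging* to $S$ if, whenever $u_n\rightharpoonup u$ in $K$, every weak limit of a sequence $z_k\in S_{n_k}(u_{n_k})$ belongs to $S(u)$;
- *$(w,s)$-lower converging* to $S$ if, whenever $u_n\rightharpoonup u$ in $K$ and $v\in S(u)$, there are points $v_n\in S_n(u_n)$ with $v_n\to v$.

Both properties pass to subsequences: put $u_n=u$ at the missing indices.

An operator $A$ is:

▷ *W-pseudomonotone* if $\langle Av,u-v\rangle\in\operatorname{int}\mathcal C$ implies $\langle Au,u-v\rangle\in\operatorname{int}\mathcal C$, for all $u,v\in K$;

▷ *hemicontinuous* if, for each $x\in U$, the map $z\mapsto\langle Az,x\rangle$ is norm continuous on every segment of $K$.

If $A$ is hemicontinuous, then $z\mapsto\langle Az,u-z\rangle$ is also continuous on segments, since at $z=v+th$ it equals $\langle Az,u-v\rangle-t\langle Az,h\rangle$. The definition in [7] refers to the "weak topology" of $\mathcal L(U,V)$, but the proof there uses the norm convergence required above. The two agree if $\dim V<\infty$. Example 3.3 shows that weak continuity in $V$ is not enough in general.

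We use two textbook theorems ([3], Chapters 1 and 2).

- *Separation.* If $D\subseteq V$ is nonempty, open and convex and $b\notin D$, there is $\lambda\in V^*$ with $\lambda(b)<\lambda(c)$ for all $c\in D$.
- *Banach-Steinhaus.* If $f_n\in U^*$ and $(f_n(h))_n$ is bounded for each $h\in U$, then $\sup_n\|f_n\|<\infty$.

## 3 Convergence of Solutions

**Theorem 3.1** *Suppose that:*

i) *$A$ is hemicontinuous;*

ii) *every $A_n$ is W-pseudomonotone;*

iii) *$A_nz\to Az$ in $\mathcal L(U,V)$ for every $z\in K$;*

iv) *$(S_n)_n$ is $(w,w)$-upper and $(w,s)$-lower converging to $S$;*

v) *$S(u)\cap\operatorname{int}K\neq\emptyset$ for every $u\in K$ (this holds if $K=U$, or if every $S(u)$ has nonempty interior).*

*If $u_k\in WQ_{n_k}$, $u_k\rightharpoonup u$ and*

$$\langle Az,u_k-u\rangle\to0\qquad\forall\,z\in K,\tag{1}$$

*then $u\in WQ$. In particular, $s\text{-}\operatorname{Limsup}WQ_n\subseteq WQ$, and*

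$$w\text{-}\operatorname{Limsup}WQ_n\subseteq WQ\tag{2}$$

*whenever $V$ is finite dimensional, $U$ is finite dimensional or, more generally, every $Az$ is a compact linear map.*

*Proof.* Relabel the subsequence, so that $u_n\in WQ_n$. Upper convergence gives $u\in S(u)$. Suppose that $u\notin WQ$, so that $\langle Au,u-y\rangle\in\operatorname{int}\mathcal C$ for some $y\in S(u)$. Moving $y$ slightly towards a point of $S(u)\cap\operatorname{int}K$, we may assume $y\in\operatorname{int}K$. For small $t>0$, the point $v=u+t(y-u)$ lies in $S(u)\cap\operatorname{int}K$ and, by i),

$$\langle Av,u-v\rangle=t\langle Av,u-y\rangle\in\operatorname{int}\mathcal C.\tag{3}$$

Fix such a $v$, and use lower convergence to choose $v_n\in S_n(u_n)$ with $v_n\to v$.

Since $u_n\in WQ_n$, the vector $b_n=\langle A_nu_n,u_n-v_n\rangle$ is not in $\operatorname{int}\mathcal C$. Choose $\lambda_n\in V^*$ with $\lambda_n(b_n)<\lambda_n(c)$ for all $c\in\operatorname{int}\mathcal C$, and put $f_n=\lambda_n\circ(A_nu_n)\in U^*$.

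Let $h\in U$. By (3) and i), there is $\tau>0$ such that $z=v+\tau h$ lies in $K$ and $\langle Az,u-z\rangle\in\operatorname{int}\mathcal C$. By iii), (1) and the boundedness of $(u_n)_n$,

$$\langle A_nz,u_n-z\rangle-\langle Az,u-z\rangle=\langle A_nz-Az,u_n-z\rangle+\langle Az,u_n-u\rangle\to0.\tag{4}$$

So, for large $n$, the cone $\operatorname{int}\mathcal C$ contains $\langle A_nz,u_n-z\rangle$ and hence, by ii), $\langle A_nu_n,u_n-z\rangle$. Applying $\lambda_n$ gives $f_n(u_n-v_n)<f_n(u_n-z)$, that is,

$$\tau f_n(h)<f_n(v_n-v)\qquad\text{for large }n,\tag{5}$$

where $\tau$ and the threshold for $n$ depend on $h$.

Taking $h=0$ shows that $f_n(v_n-v)>0$ for large $n$. Discard the earlier indices and rescale $f_n$ so that $f_n(v_n-v)=1$. Now (5), applied to $h$ and to $-h$, shows that $(f_n(h))_n$ is bounded for every $h\in U$. By the Banach-Steinhaus theorem $(\|f_n\|)_n$ is bounded, and therefore

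$$1=f_n(v_n-v)\le\|f_n\|\,\|v_n-v\|\to0,$$

a contradiction.

The last assertions follow because (1) holds when $u_k\to u$, and also when every $Az$ is compact. □

**Remark 3.1** Theorem 3.1 of [7] asserts (2) under i)–iv) and the condition

$$(\mathrm I):\qquad \operatorname{int}S(u)\neq\emptyset\ \text{ for all }u,\quad\text{and}\quad u_n\rightharpoonup u\ \Longrightarrow\ \operatorname{int}\bigcap_{n\ge m}S_n(u_n)\neq\emptyset\ \text{ for some }m.$$

It adds that the first half of (I) suffices when $V$ is finite dimensional. The first half of (I) implies v), and we never use the second half.

Condition (1) is not stated in [7], but formula (3) of that paper is the limit (4) above. By the identity in (4), and given iii), the validity of that limit at all points $z$ is *equivalent* to (1).

The next example shows that this omission affects the statement as well as the proof. Below, $(e_n)_n$ is the standard basis of $\ell^2$.

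**Example 3.1** Let $K=U=V=\mathbb R\times\ell^2$ and $\mathcal C=\{(r,x):r\ge\|x\|\}$. For all $z$ and $n$, let $A_nz=Az$ be the identity map and let $S_n(z)=S(z)=\mathcal C$. Conditions i)–iv) and (I) hold, since the data are constant and $\mathcal C$ is weakly closed with nonempty interior.

An interior point of $\mathcal C$ is not a solution, as the choice $v=0$ shows. A boundary point $u$ is a solution, because $u-v\in\operatorname{int}\mathcal C$ with $v\in\mathcal C$ would give $u\in\operatorname{int}\mathcal C$. Hence $WQ_n=WQ=\partial\mathcal C$. But $(1,e_n)\in\partial\mathcal C$ converges weakly to $(1,0)\in\operatorname{int}\mathcal C$, so (2) fails.

In [7] the interior lemma is applied to subsets of $U$. Its finite dimensional case therefore concerns $\dim U<\infty$, although the statement refers to $V$. Theorem 3.1 above covers both readings. The following example shows that, for $\dim V<\infty$, feasibility of a fixed interior test point can fail. It also shows that any proof in this case must use the completeness of $U$, as the Banach-Steinhaus theorem does.

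**Example 3.2** Let $K=U=\ell^2$, $V=\mathbb R$ and $\mathcal C=[0,+\infty[$. Write $z(j)$ for the coordinates of $z$ and set, for $n\ge2$,

$$S(u)=U,\qquad S_n(u)=\{z\in U:\ z(1)\le n\,z(n)\}.$$

Condition iv) holds, because $z+(z(1)/n-z(n))e_n$ belongs to $S_n(u)$ and converges to $z$. However, the interior point $e_1$ of $S(u)$ belongs to no $S_n(u)$.

Now replace $U$ by the incomplete subspace of finitely supported sequences, keep the same formulas for the constraints, and let

$$Az=-e_1,\qquad A_nz=-e_1+n^3z(n)e_n,$$

acting through the scalar product. We have $\langle A_nu-A_nv,u-v\rangle\ge0$, so $A_n$ is W-pseudomonotone. Also $A_nz=Az$ for large $n$. Thus i)–v) hold. The point $u_n=e_1/n+e_n/n^2$ lies in $S_n(u_n)$, and

$$\langle A_nu_n,u_n-z\rangle=z(1)-n\,z(n)\le0\qquad\forall\,z\in S_n(u_n).$$

So $u_n\in WQ_n$ and $u_n\to0$. Yet $0\notin WQ$, since $\langle A0,0-e_1\rangle=1$.

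The last example justifies our reading of hemicontinuity.

**Example 3.3** Take $V$ and $\mathcal C$ as in Example 3.1, $U=\mathbb R$ and $K=S(t)=S_n(t)=[-1,1]$. Identify $\mathcal L(\mathbb R,V)$ with $V$, and put $A_nt=At=(-1,g(t))$. Here $g=0$ on $[-1,0]$, $g(1/j)=2e_j$, and $g$ is affine on each interval $[1/(j+1),1/j]$. Then $A$ is weakly continuous and has compact values.

For $t>0$ we have $\|g(t)\|\ge\sqrt2$, so no real multiple of $At$ lies in $\operatorname{int}\mathcal C$. Thus $\langle Av,u-v\rangle\in\operatorname{int}\mathcal C$ forces $u<v\le0$, and then $Au=Av$. So $A$ is W-pseudomonotone, and ii)–iv) and (I) hold. Every $t\in\,]0,1]$ belongs to $WQ_n$, but $0\notin WQ$, since $\langle A0,0-1\rangle=(1,0)\in\operatorname{int}\mathcal C$.

## 4 Conclusions

For W-pseudomonotone, pointwise converging operators with a hemicontinuous limit, and constraints satisfying iv) and v), we have obtained the following.

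▷ Upper convergence of the solution sets follows from one inequality, (5), and the Banach-Steinhaus theorem. No interiority of the perturbed constraints is needed.

▷ The conclusion holds for all strong limits of solutions. It holds for all weak limits when the limit operator has compact values, and in particular when $U$ or $V$ is finite dimensional.

▷ For weak limits in arbitrary reflexive spaces, the statement published in [7] is false, even with constant data. Adding condition (1), which its proof uses tacitly, repairs it.

The results of [7] on graph convergence and on linearized problems are not treated here.
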